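\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{A Short Charging Proof for Priority Node-Weighted Steiner Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Priority Node-Weighted Steiner Tree problem asks for a lightest tree in an undirected graph that joins a source to a set $T$ of terminals, where every vertex on the path to a terminal must have a rate at least that terminal's priority. Vertex weights are nonnegative and nondecreasing in the rate. For $n$ vertices and $k$ priorities, Darabi Sahneh, Kobourov and Spence gave a $2\ln(|T|+1)$-approximation running in $O(n^4k\log n)$ time, proved by decomposing an optimal tree into ``rate spiders''. We give a short proof of their theorem that decomposes nothing. Each terminal spends a fixed budget along its path in the optimal tree, and the greedy rule guarantees that no vertex receives more than its weight. The algorithm is also simpler, and runs in $O(n^3(k+\log n))$ time. Separately, we refine the argument to show that a variant of the algorithm has ratio $(1+o(1))\ln|T|$.

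\keywords{priority Steiner tree \and node weights \and approximation algorithms}
\end{abstract}

\section{Introduction}
In many network design problems, receivers request different qualities of service from one source, and better equipment at a node costs more. We study the model of this situation given by Darabi Sahneh, Kobourov and Spence~\cite{DKS}. The input is a connected undirected graph $G=(V,E)$, a source $s$, a nonempty set $T\subseteq V\setminus\{s\}$ of terminals, and a priority $P(t)\ge0$ for each $t\in T$. Operating a vertex $v$ at rate $r$ has weight $w(v,r)\ge0$, which is nondecreasing in $r$.

\begin{definition}[PNWST]
A \emph{priority node-weighted Steiner tree} is a tree $\mathcal T\subseteq G$ containing $T\cup\{s\}$, together with vertex rates $R(\cdot)$, such that for each $t\in T$ all vertices of the $s$--$t$ path in $\mathcal T$ have rate at least $P(t)$. Its weight is $\sum_{v\in V(\mathcal T)}w(v,R(v))$.
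\end{definition}

\begin{problem}[\textsc{Priority NWST}]
Given $G$, $s$, $T$, $P$ and $w$, find a PNWST of least weight.
\end{problem}

With a single priority, this is the node-weighted Steiner tree (NWST) problem. Terminals are given weight zero at their own priority in~\cite{DKS}; we allow this but do not need it.

\paragraph*{Notation.}
Let $n=|V|$, let $k$ be the number of distinct priorities, and let $H_j=1+\frac12+\dots+\frac1j$. We fix an optimal PNWST $\mathcal T^*$ with rates $R^*$ and put $c(v)=w(v,R^*(v))$ for its vertices, so that $\OPT=\sum_vc(v)$. We also fix an \emph{order} on $T\cup\{s\}$: first $s$, then the terminals by nonincreasing priority. Running times count arithmetic operations, comparisons and evaluations of $w$.

\subsection{Related work}
Klein and Ravi~\cite{KR} gave the greedy $2\ln|T|$-approximation for NWST and analyzed it by cutting an optimal tree into disjoint spiders. Guha and Khuller~\cite{GK} lowered the ratio to $(1.35+\varepsilon)\ln|T|$, the best bound we are aware of. NWST contains set cover, so ratio $(1-\varepsilon)\ln|T|$ is NP-hard to achieve for every fixed $\varepsilon>0$~\cite{KR,DS}.

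Charikar, Naor and Schieber~\cite{CNS} gave a logarithmic approximation for the edge-weighted priority problem. For node weights, the ratio $2\ln(|T|+1)$ is the main result of~\cite{DKS}; see also the earlier preprint~\cite{DEKKS}. The proof there carries spiders over to the priority setting. It maintains a family of rate trees, optimizes the rates of $\mathcal T^*$ for their roots, splits the result into rate spiders by induction, and averages over the pieces. Recently, Gholami and Hajiaghayi~\cite{GH} obtained an $O(\log|T|)$ ratio for priority Steiner trees and forests with node prices, by rounding a buy-at-bulk linear program.

The closest work to our analysis concerns NWST without priorities. Guha, Moss, Naor and Schieber~\cite{GMNS} bounded the Klein--Ravi algorithm against the linear programming optimum. Bateni, Hajiaghayi and Liaghat~\cite{BHL} did the same for a related algorithm by growing dual disks of equal radius around the terminals. The payments in our Lemma~\ref{lem:key} are a version of those disks, each restricted to one path of $\mathcal T^*$. The greedy ratio rule comes from~\cite{KR}. The idea of joining each terminal to one of no lower priority comes from~\cite{CNS,DKS}.

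\subsection{Our results}
Section~\ref{sec:main} proves the following statement, which implies Theorem~2 of~\cite{DKS}, the node-weighted theorem of that paper.

\begin{theorem}\label{thm:main}
\textsc{Priority NWST} has a deterministic approximation algorithm with ratio $2(H_{|T|+1}-1)\le2\ln(|T|+1)$ and running time $O(n^3(k+\log n))$.
\end{theorem}

Two observations make the proof short. First, a charging argument lets paths overlap. Each terminal can therefore use its own path in $\mathcal T^*$, whose rates are already high enough for it, and $\mathcal T^*$ never has to be modified or decomposed. Second, we let the priority of the source follow the highest priority still to be served. The source then pays like a terminal, and a greedy step needs no separately chosen root or rate. The proof uses no outside result other than Dijkstra's algorithm.

The same argument can be refined to remove the factor $2$. We do this in Section~\ref{sec:sharp}, which is not needed for Theorem~\ref{thm:main}.

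\begin{theorem}\label{thm:sharp}
For $|T|\ge2$, \textsc{Priority NWST} has a deterministic approximation algorithm with ratio $\ln|T|+2\ln\ln|T|+O(1)$ and running time $O(n^3(k+\log n))$.
\end{theorem}

\section{A $2\ln(|T|+1)$-approximation for Priority NWST}\label{sec:main}

\subsection{Algorithm description}
The algorithm keeps a set $A$ of \emph{active} vertices, initially $T\cup\{s\}$. Each iteration begins by setting $P(s)$ to the largest priority of an active terminal.

For $t\in A$ and $v\in V$, let $d(t,v)$ be the least weight of a $t$--$v$ path at rate $P(t)$, counting every vertex except $v$. A \emph{star} is a pair $(v,S)$ with $v\in V$, $S\subseteq A$ and $|S|\ge2$. Its cost is
\[
\cost(v,S)=w\Bigl(v,\max_{t\in S}P(t)\Bigr)+\sum_{t\in S}d(t,v).
\]
To \emph{buy} the star is to buy $v$ at rate $\max_{t\in S}P(t)$ and, for each $t\in S$, the vertices counted in $d(t,v)$ at rate $P(t)$. These paths may overlap, and a vertex may be bought many times. Its final rate $R(\cdot)$ is the largest rate at which it is bought.

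\begin{algorithm}[ht]
\caption{Greedy stars$(G,s,T,P,w)$}\label{alg:main}
\begin{algorithmic}[1]
\State $A=T\cup\{s\}$
\While{$|A|>1$}
\State $P(s)=\max\{P(t):t\in A\setminus\{s\}\}$
\State Buy a star $(v,S)$ of minimum ratio $\gamma=\cost(v,S)/|S|$
\State Remove from $A$ all members of $S$ except the first in the order
\EndWhile
\State \Return a PNWST on the bought vertices (Lemma~\ref{lem:tree})
\end{algorithmic}
\end{algorithm}

The source is never removed, so every terminal eventually is.

\subsection{Analysis of Algorithm~\ref{alg:main}}

\begin{lemma}\label{lem:tree}
The bought vertices, with rates $R(\cdot)$, contain a PNWST. Its weight is at most the total cost of the bought stars.
\end{lemma}
\begin{proof}
When a terminal $t$ is removed, the member $u$ of $S$ that stays precedes $t$ and has $P(u)\ge P(t)$. So the star contains a $t$--$u$ path $p_t$ all of whose rates are at least $P(t)$.

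Start with the tree $\{s\}$. For each terminal $t$ in order, add $p_t$ up to its first vertex in the current tree; there is one, since $u$ is already in the tree. At this point every vertex of the tree lies on $p_t$ or on the path of an earlier terminal, and so has rate at least $P(t)$. Hence the result is a PNWST. The weight bound holds because each of its vertices was paid for at its final rate. \qed
\end{proof}

The next lemma takes the place of the rate spider decomposition.

\begin{lemma}\label{lem:key}
In every iteration, $\gamma\,|A|\le\OPT$.
\end{lemma}
\begin{proof}
For an active terminal $t$, let $Q_t$ be the path in $\mathcal T^*$ from $t$ to $s$. Let $Q_s$ be the path in $\mathcal T^*$ from $s$ to an active terminal of priority $P(s)$. Thus for each $t\in A$, the path $Q_t$ ends at another active vertex, and its rates $R^*$ are at least $P(t)$.

For $v$ on $Q_t$, let $\ell_t(v)$ be the total $c$-weight of the vertices before $v$ on $Q_t$. Since $w$ is nondecreasing in the rate, $d(t,v)\le\ell_t(v)$ and $w(v,P(t))\le c(v)$. Consequently, if $(v,S)$ is a star and $v$ lies on $Q_t$ for all $t\in S$, then the minimality of $\gamma$ gives
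\begin{equation}\label{eq:star}
\gamma\,|S|\le\cost(v,S)\le c(v)+\sum_{t\in S}\ell_t(v).
\end{equation}
Give each $t\in A$ a budget of $\gamma$ and let it walk along $Q_t$. It pays each vertex $v$ the amount $c(v)$, or the rest of its budget if that is smaller.

\emph{Every budget is spent.} If $Q_t$ ends at $u$, then \eqref{eq:star} for the star $(u,\{t,u\})$ shows that $Q_t$ has weight $c(u)+\ell_t(u)\ge2\gamma$, since $\ell_u(u)=0$.

\emph{No vertex $v$ receives more than $c(v)$.} Let $S$ be the set of those who pay $v$ a positive amount. The claim is clear if $|S|\le1$. Otherwise, each $t\in S$ reaches $v$ with $\gamma-\ell_t(v)$ left, and these amounts sum to at most $c(v)$ by \eqref{eq:star}.

Therefore $\gamma\,|A|\le\sum_vc(v)=\OPT$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Consider an iteration that reduces $|A|$ from $a$ to $a'$. By Lemma~\ref{lem:key}, its star costs
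\[
\gamma\,|S|\le2\gamma\,(|S|-1)\le2\,\OPT\cdot\frac{a-a'}{a}\le2\,\OPT\,(H_a-H_{a'}).
\]
As $|A|$ falls from $|T|+1$ to $1$, these bounds sum to $2(H_{|T|+1}-1)\OPT\le2\ln(|T|+1)\OPT$. Lemma~\ref{lem:tree} now gives the ratio, and Lemma~\ref{lem:time} below gives the running time. \qed
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} can be implemented in $O(n^3(k+\log n))$ time.
\end{lemma}
\begin{proof}
One run of Dijkstra's algorithm finds $d(t,\cdot)$ in $O(n^2)$ time. We run it once for each terminal, and once per iteration for $s$.

In an iteration, for each center $v$, sort $A$ by $d(\cdot,v)$. For each of the $k$ priorities $b$ and each $h\ge2$, consider the star formed by the $h$ nearest active vertices of priority at most $b$, if there are that many, and evaluate it with center weight $w(v,b)$. This never underestimates a cost. For a best star $(v,S)$, the choice $b=\max_{t\in S}P(t)$ and $h=|S|$ gives a value of at most $\cost(v,S)$. So the candidate of least ratio is a best star. With prefix sums, the search takes $O(n(k+\log n))$ time per center, and there are $n$ centers and fewer than $n$ iterations. Buying the stars and building the tree take $O(n^3)$ time in total. \qed
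\end{proof}

The ratio $2(H_{|T|+1}-1)$ is exact for Algorithm~\ref{alg:main}, as a variant of the example in~\cite{DKS} shows. Take one priority, and give $s$ and the terminals $t_1,\dots,t_{|T|}$ weight $0$. Join them all to a hub of weight $1$, so that $\OPT\le1$. Also join each $t_j$ to $s$ through a private vertex of weight $2/(j+1)$. When $A=\{s,t_1,\dots,t_j\}$, a star buys either the hub or the private vertices of all its terminals, so its ratio is at least $1/(j+1)$. The algorithm may therefore buy just the private vertex of $t_j$ at this step, and it ends with weight $2(H_{|T|+1}-1)$.

\section{A $(1+o(1))\ln|T|$-approximation for Priority NWST}\label{sec:sharp}
The factor $2$ above comes from dividing by $|S|$ when only $|S|-1$ terminals are removed. We now divide by $|S|-1$, and in the analysis we let each terminal pay in two directions.

\subsection{Algorithm description}
Start with $A=T$, and allow two kinds of move. One is to buy a star and remove all its members but the first, as before. The other is to buy a \emph{link}: a lightest path at rate $P(t)$ from some $t\in A$ to an earlier vertex $u$ of the order, active or not. A link costs $d(t,u)+w(u,P(t))$ and removes $t$. Until $A$ is empty, make a move of least cost per removed terminal. As in the analysis of greedy set cover~\cite{Chv}, call this ratio the \emph{price} $y_t$ of each terminal $t$ that the move removes.

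Every terminal is again joined to an earlier vertex at its own priority. So the proof of Lemma~\ref{lem:tree} gives a PNWST of weight at most $Y=\sum_{t\in T}y_t$. There are $O(n^2)$ links, so the time bound of Lemma~\ref{lem:time} also holds.

\subsection{Analysis}
For $t\in T$, let $Q_t$ be the path from $t$ to $s$ in $\mathcal T^*$, and now let $Q_s$ be the single vertex $s$. Let $z_t$ be the first vertex of $Q_t$ that lies on $Q_u$ for some $u$ earlier than $t$. Let $Q'_t$ follow $Q_t$ to $z_t$ and then follow $Q_u$ backwards to $u$. The paths $Q_t$ and $Q'_t$ share only their segment from $t$ to $z_t$. Both lead to earlier vertices and have rates at least $P(t)$. Since links are allowed, both have $c$-weight at least $y_t$. In particular, $y_t\le\OPT$.

For $v\in Q_t\cup Q'_t$, let $\ell_t(v)$ be the $c$-weight of the $t$--$v$ path in $\mathcal T^*$, not counting $v$. Put
\[
a_t=\ell_t(z_t),\qquad m_v=\max\bigl(\{0\}\cup\{y_t:z_t=v\}\bigr).
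\]
The part of $Q_t$ before $z_t$ avoids all earlier paths $Q_u$, so $\sum_ta_t\le\OPT$. Also $\sum_vm_v\le Y$. For $\gamma>0$, let $T_\gamma=\{t\in T:y_t\ge\gamma\}$, and for $v\in V(\mathcal T^*)$ define
\[
g_v(\gamma)=\begin{cases}\gamma&\text{if }\gamma\le c(v),\\
2c(v)^2/\gamma+c(v)\,\mathbf 1[\gamma\le m_v]&\text{if }\gamma>c(v).\end{cases}
\]

\begin{lemma}\label{lem:sharp}
For every $\gamma>0$,
\[
\gamma\,|T_\gamma|\le\OPT+\sum_vg_v(\gamma)+\sum_{t\in T_\gamma}\min\{a_t,\gamma\}.
\]
\end{lemma}
\begin{proof}
Let $f(x)=\max\{0,1-x/\gamma\}$. Fix $v$, and let $S$ consist of the $t\in T_\gamma$ with $v\in Q_t\cup Q'_t$ and $\ell_t(v)<\gamma$. We claim that
\begin{equation}\label{eq:load}
\sum_{t\in S}f(\ell_t(v))\le1+c(v)/\gamma .
\end{equation}
This is clear if $|S|\le1$. Otherwise, consider the first move that removes a member of $S$. Its price is at least $\gamma$, and the star $(v,S)$ was still available. As in \eqref{eq:star}, this gives $\gamma(|S|-1)\le c(v)+\sum_{t\in S}\ell_t(v)$, which is \eqref{eq:load}.

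Let each $t\in T_\gamma$ walk along $Q_t$ and also along $Q'_t$, paying each vertex $v$ on the way the amount
\[
\int_{\ell_t(v)}^{\ell_t(v)+c(v)}f(x)\,dx\ \le\ \min\{c(v),\gamma/2\}\,f(\ell_t(v)).
\]
The inequality holds because $f$ is nonincreasing and $\int_\ell^\infty f=\frac\gamma2f(\ell)^2$. Each path has weight at least $\gamma$, so $t$ pays $\gamma/2$ on each, and $\gamma$ in all. Set aside the payments made on $Q'_t$ before $z_t$, which total at most $\min\{a_t,\gamma\}$. In what remains, $t$ pays $z_t$ twice and every other vertex at most once.

Counting each terminal once, \eqref{eq:load} shows that $v$ receives at most
\[
\min\{c(v),\gamma/2\}\,(1+c(v)/\gamma).
\]
The second payments at most double this, and they occur only if $\gamma\le m_v$. In both cases of the definition of $g_v$, the total is at most $c(v)+g_v(\gamma)$. Summing over $v$ proves the lemma. \qed
\end{proof}

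\begin{proof}[of Theorem~\ref{thm:sharp}]
If $\OPT=0$, all prices are zero, so assume $\OPT>0$. Define $\phi(a,y)=a\ln(y/a)$ for $y>a>0$, and $\phi(a,y)=0$ otherwise. Direct integration gives
\begin{align*}
\int_0^\infty g_v(\gamma)\,\frac{d\gamma}{\gamma}&=3c(v)+\phi(c(v),m_v),\\
\int_0^{y_t}\min\{a_t,\gamma\}\,\frac{d\gamma}{\gamma}&\le a_t+\phi(a_t,y_t).
\end{align*}
We have $Y=\int_0^{\OPT}|T_\gamma|\,d\gamma$. The range $\gamma\le\OPT/|T|$ contributes at most $\OPT$. Applying Lemma~\ref{lem:sharp} on the rest of the range yields
\[
Y\le(\ln|T|+5)\,\OPT+\sum_v\phi(c(v),m_v)+\sum_t\phi(a_t,y_t).
\]
For every $L\ge1$, the inequality $\ln x\le x$ gives $\phi(a,y)\le a\ln L+y/L$. So each of the two sums is at most $\OPT\ln L+Y/L$. Taking $L=\ln|T|+4$, we obtain
\[
\frac{Y}{\OPT}\le\frac{\ln|T|+5+2\ln L}{1-2/L}=\ln|T|+2\ln\ln|T|+O(1).
\]
This is the claimed ratio. \qed
\end{proof}

\section{Conclusions and future work}
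The $2\ln(|T|+1)$ guarantee for \textsc{Priority NWST} follows from charging one budget per active vertex to the optimal tree, with no spider decomposition. Charging in two directions lowers the leading constant to $1$, which is best possible unless $\mathrm P=\mathrm{NP}$, even for a single priority. We do not know whether the term $2\ln\ln|T|$ in Theorem~\ref{thm:sharp} can be removed.

\begin{thebibliography}{99}
\bibitem{BHL} Bateni, M., Hajiaghayi, M., Liaghat, V.: Improved approximation algorithms for (budgeted) node-weighted Steiner problems. arXiv:1304.7530 (2013)

\bibitem{CNS} Charikar, M., Naor, J., Schieber, B.: Resource optimization in QoS multicast routing of real-time multimedia. IEEE/ACM Trans. Netw. \textbf{12}(2), 340--348 (2004)

\bibitem{Chv} Chv\'atal, V.: A greedy heuristic for the set-covering problem. Math. Oper. Res. \textbf{4}(3), 233--235 (1979)

\bibitem{DEKKS} Darabi Sahneh, F., Efrat, A., Kobourov, S., Krieger, S., Spence, R.: Approximation algorithms for the vertex-weighted grade-of-service Steiner tree problem. arXiv:1811.11700 (2018)

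\bibitem{DKS} Darabi Sahneh, F., Kobourov, S., Spence, R.: Approximation algorithms for priority Steiner tree problems. arXiv:2108.13544 (2021)

\bibitem{DS} Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. STOC, pp. 624--633 (2014)

\bibitem{GH} Gholami, I., Hajiaghayi, M.: Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894 (2026)

\bibitem{GK} Guha, S., Khuller, S.: Improved methods for approximating node weighted Steiner trees and connected dominating sets. Inf. Comput. \textbf{150}(1), 57--74 (1999)

\bibitem{GMNS} Guha, S., Moss, A., Naor, J., Schieber, B.: Efficient recovery from power outage. In: Proc. STOC, pp. 574--582 (1999)

\bibitem{KR} Klein, P., Ravi, R.: A nearly best-possible approximation algorithm for node-weighted Steiner trees. J. Algorithms \textbf{19}(1), 104--115 (1995)
\end{thebibliography}
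\end{document}
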